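\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\graph}{\mathbb{G}}
\newcommand{\sm}{\setminus}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Bilateral Cost Sharing Against Interdependent Risks\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked firms can lower the cost of security by paying their partners to remove risks at the source. Gopalakrishnan and Sankaranarayanan proposed the \emph{agreeable allocation}, a stable way to share these costs through agreements between direct partners. That allocation often fails to exist, and they asked whether a stable and bilaterally implementable mechanism exists in general. We answer this question for their model. At a positive cost vector, such a rule exists locally if and only if the optimal set of secured firms is unique. We then construct one mechanism, the \emph{least-payment allocation}, that is defined and stable on every network and for all costs. It is invariant under relabelling of the firms and is computable in polynomial time from rational data. It is bilaterally implementable at almost every cost vector, including every rational one at which the optimum is unique and no secured firm exactly breaks even. Its stability survives public information: no coalition gains by leaving, provided that no remaining firm spends more on security than its own penalty. The earlier guarantee under public information covered only single firms, and only when the agreeable allocation exists. Finally, we show that exceptional cost vectors are unavoidable for every stable mechanism, even when the optimum is unique and contracts may span any fixed number of links.
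\end{abstract}

\section{Introduction and Related Literature}

A food producer with an unsafe supplier has two remedies. It can test every delivery, or it can help to pay for making the supplier safe. A company whose systems are linked to those of a poorly protected vendor faces the same choice. The second remedy is often cheaper for the network, since it protects all of the supplier's customers at once. But it requires agreement on who pays, and firms can usually contract only with their immediate partners.

\citet{GS}, henceforth GS, formulate this problem as a cooperative game on a directed network.\footnote{Numbered results of GS refer to the arXiv version.} Their main result, Theorem 5.2, concerns the \emph{agreeable allocation}. When it exists, this allocation lies in the core, can be computed in polynomial time, and is \emph{bilaterally implementable}: near the given costs, each firm's share is a sum of terms that involve only the firm and one partner. Existence requires that the firms can be secured one at a time, each step paying for itself. This condition fails on open sets of costs, and it holds in only 56.7\% of the instances in the first numerical experiment of GS. Their remedy is to allow contracts between firms up to $\delta$ links apart. When information is public, so that firms can free-ride, their guarantee weakens to individual rationality, again conditional on existence (Theorem 6.2). They leave open whether a stable and bilaterally implementable mechanism exists in general.

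We settle this question. At a positive cost vector, a stable and bilaterally implementable rule exists locally exactly when the optimal secured set is unique (Theorem~\ref{thm:criterion}). If it is not unique, contracts of longer range do not help. Thus the range $\delta$ plays no role in existence.

Our main result, Theorem~\ref{thm:main}, gives a single mechanism that improves the two theorems of GS together. The \emph{least-payment allocation} exists on every network and for all costs. It lies in the core, is invariant under relabelling, and is computable in polynomial time from rational data. It is bilaterally implementable at almost every cost vector. This includes every rational vector that is \emph{regular}, meaning that the optimum is unique and no secured firm exactly breaks even. Moreover, no coalition gains by leaving as long as no outsider spends more than its own penalty. The same allocation is therefore stable under private, partial and public information, whichever pure equilibrium the outsiders reach when they act individually. For private information we also extend the agreeable allocation itself to all instances (Theorem~\ref{thm:completion}).

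Two ideas drive the construction. First, a firm is subsidized only after it has absorbed nearly all the cost that it can bear. A defector could free-ride only on an outsider that secures itself voluntarily, and we show that the subsidies to such outsiders give it nothing to gain. Second, we compute the subsidies from rounded costs, which makes them locally constant. The rounding must be arranged so that it does not restore the gain from free-riding.

The qualifications in these results reflect real obstructions. No stable mechanism is implementable at all regular cost vectors on all networks, for any fixed contract range (Theorem~\ref{thm:lower}). Exact break-even can also prevent a bilateral rule from resisting free-riding (Proposition~\ref{prop:ties}). Finally, invariance under relabelling cannot be strengthened to equal treatment of interchangeable players without losing implementability at some regular rational costs. The agreeable allocation does not have this stronger property either (Proposition~\ref{prop:symmetry}).

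\subsection{Overview of Related Literature}

Our results draw on three lines of work.

\subsubsection*{Interdependent Security.}
The subject begins with \citet{KH} and is mostly non-cooperative. \citet{NL} implement optimal security investments through a message exchange with taxes, and stress that free-riding makes voluntary participation hard to obtain. The model, the minimum cut formulation and the definition of bilateral implementability used here are all due to GS. We know of no later work that resolves their question.

\subsubsection*{Transfers as Network Flows.}
It is classical that inequalities indexed by cuts describe the net supplies of feasible flows \citep{Gale,Megiddo,Fujishige}. \citet{AMS} use this duality to relate coalition-proof risk sharing to bounded bilateral transfers. Our Proposition~\ref{prop:core} applies the same idea to the game of GS. It does not by itself give bilateral implementability, because a flow can depend on costs far away. The principle that a firm absorbs what it can before passing on a deficit is reminiscent of the clearing model of \citet{EN}. Rounding to a shifted grid is also a standard device.

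\subsubsection*{Cooperative Games with Externalities.}
The $\gamma$-core of \citet{CT} evaluates a defection on the assumption that the other players then act individually. Non-emptiness results are known for oligopolies \citep{Chander} and for classes of aggregative games \citep{Stam}. In river sharing, \citet{AE} find a contrast similar to ours between outsiders that act individually and outsiders that cooperate. Here we need a $\gamma$-core allocation that can also be computed efficiently and implemented bilaterally.

\section{A Network Security Model}\label{sec:model}

Firms are the nodes of a directed network $\graph=(N,A)$ without loops or parallel arcs. Let $n=|N|$ and $m=|A|$. Two firms are \emph{partners} if an arc joins them in either direction. We write $N(i)$ for the partners of $i$ and assume $N(i)\neq\emptyset$. To be secured, firm $i$ pays $\theta_i$ to remove its intrinsic risk, and $\xi_{ji}$ for each arc $(j,i)$ from a firm that it does not know to be secured. Otherwise it bears the penalty $L_i$. The \emph{cost vector} is $p=(\theta,L,\xi)\in\mathbb{R}_{\ge0}^{2n+m}$.

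For a vector $v$ on nodes, $v(X)=\sum_{i\in X}v_i$. For a vector $w$ on arcs, $w(X,Y)$ is its sum over the arcs from $X$ to $Y$. We omit braces around singletons in this notation. Securing exactly the set $T$ costs the network
\[
F(T)=\theta(T)+\xi(N\sm T,T)+L(N\sm T).
\]
This is a cut function plus a modular function, so it is submodular and its minimizers are closed under union. Let $K$ be the largest minimizer. An allocation $x\in\mathbb{R}^N$ is \emph{efficient} if $x(N)=F(K)$.

\subsubsection*{Private Information.}
A coalition that cannot observe the other firms treats them as unsecured. Its cost is
\[
c(S)=\min_{T\subseteq S}\big\{\theta(T)+\xi(N\sm T,T)+L(S\sm T)\big\}.
\]
The \emph{core} consists of the efficient allocations with $x(S)\le c(S)$ for all $S\subseteq N$.

\subsubsection*{Public and Partial Information.}
In the general model of GS, the costs and actions of a set $\mathcal P\subseteq N$ of firms are public. A coalition holds correct beliefs about these firms and worst-case beliefs about the other outsiders. We treat all sets $\mathcal P$ at once.

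A \emph{defection} is a triple $(S,T,U)$ with $T\subseteq S\subseteq N$ and $U\subseteq N\sm S$. Here $S$ leaves and secures $T$, while the outsiders secure $U$. With $E=T\cup U$, define
\[
C(S,T,U)=\theta(T)+\xi(N\sm E,T)+L(S\sm T),\qquad
\Delta(T,U)=\sum_{u\in U}\big(\theta_u+\xi(N\sm E,u)-L_u\big)^+ .
\]
Whatever $\mathcal P$ is, a secured firm must protect every arc from $N\sm E$. So $C(S,T,U)$ is a lower bound on the cost of the defectors. The \emph{shortfall} $\Delta(T,U)$ is a lower bound on the total amount by which secured outsiders spend more than their penalties.

We call an efficient allocation $x$ \emph{robustly stable} if
\[
x(S)\le C(S,T,U)\quad\text{for every defection with }\Delta(T,U)=0.
\]
Taking $U=\emptyset$ shows that such an allocation lies in the core. An outsider that acts individually can always pay $L_u$ by doing nothing, so $\Delta=0$ in every pure equilibrium between $S$ and individual outsiders. A robustly stable allocation thus lies in the $\gamma$-core for every $\mathcal P$ and every selection of pure equilibria. The definition also covers defectors that move first, and outsiders that coordinate on actions under which none spends more than its penalty.

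\subsubsection*{Implementability and Fairness.}
A \emph{rule} maps cost vectors on a given network to allocations. A \emph{mechanism} specifies a rule for all costs on every network. Following GS, a rule $\Phi$ is \emph{bilaterally implementable at $p$} if there are differentiable functions $g_{ij}$ such that
\begin{equation}\label{eq:bilateral}
\Phi_i=\sum_{j\in N(i)}g_{ij}(\theta_i,\theta_j,L_i,L_j,\xi_{ij},\xi_{ji})\qquad(i\in N)
\end{equation}
for all cost vectors in some open ball around $p$. It is \emph{$(\delta+1)$-laterally implementable at $p$} if the same holds with $j$ ranging over the firms within undirected distance $\delta$ of $i$.

A mechanism is \emph{anonymous} if relabelling the firms, along with their arcs and costs, relabels their shares in the same way. A \emph{marginal vector} orders the firms and charges each one the amount it adds to the cost $c$ of its predecessors. The marginality property that GS establish for the agreeable allocation is that it is a convex combination of marginal vectors. The \emph{null player property} requires a zero share for a firm that adds zero to every coalition.

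\subsubsection*{Regular Cost Vectors.}
Under the optimal strategy, the direct expense of firm $i$ is
\[
e_i=\theta_i+\xi(N\sm K,i)\quad(i\in K),\qquad e_i=L_i\quad(i\notin K).
\]
For $i\in K$, its \emph{surplus} is $b_i=L_i-e_i$, which may be negative. Define
\[
\kappa=\min_{T\ne K}\big(F(T)-F(K)\big),\qquad \mu=\min\big(\{\kappa\}\cup\{|b_i|:i\in K\}\big).
\]
We call $p$ \emph{regular} if its \emph{margin} $\mu$ is positive. Irregular vectors lie in finitely many hyperplanes.

\section{Security Cost Sharing by Link Payments}

Let $A_K$ be the set of arcs with both ends in $K$. On such an arc $(i,j)$, securing $i$ saves $j$ the amount $\xi_{ij}$. A \emph{link payment} $z_{ij}$ is a sum that $j$ pays to $i$ in return. The net amount paid by $i\in K$ is $\partial z_i=z(K,i)-z(i,K)$. The resulting allocation is
\[
x_i(z)=e_i+\partial z_i\quad(i\in K),\qquad x_i(z)=L_i\quad(i\notin K).
\]
We call $z\in\mathbb{R}^{A_K}$ \emph{admissible} if $0\le z\le\xi$ and $\partial z\le b$. In words, no payment exceeds the saving on its link, and no firm bears more than its penalty. All proofs are in the appendix.

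\begin{proposition}\label{prop:core}
For every network and cost vector, the core equals $\{x(z):z\text{ is admissible}\}$.
\end{proposition}

So every core allocation can be financed by payments between partners. Condition \eqref{eq:bilateral} asks for more, since it restricts how shares respond to costs. It does hold if, near $p$, the set $K$ is fixed and each $z_a$ is either constant or a constant multiple of $\xi_a$. In that case we let $g_{ij}$ collect the terms of $x_i(z)$ that belong to arcs between $i$ and $j$, together with a fraction $1/|N(i)|$ of $\theta_i$ (or of $L_i$, if $i\notin K$). This observation leads to an exact answer to the question of GS at a given cost vector.

\begin{theorem}\label{thm:criterion}
Let $p$ be a positive cost vector on any network.
\begin{enumerate}[label=\roman*.]
\item If $F$ has a unique minimizer, then there is a rule on a ball around $p$ that takes values in the core and is bilaterally implementable at $p$.
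\item Otherwise, no efficient rule is $(\delta+1)$-laterally implementable at $p$, for any $\delta\ge1$.
\end{enumerate}
\end{theorem}

For comparison, take a strongly connected network with $\xi_a>L(N)>\theta(N)$ for all arcs $a$. Then $c(S)=L(S)$ for every $S\neq N$. The $\delta$-agreeable construction of GS must start from a set $S$ of at most $\delta$ firms with $c(S)<L(S)$, so it fails for all $\delta<n$. Yet $N$ is the unique optimum, and bilateral agreements suffice.

\section{The Least-Payment Allocation}

The rule in Theorem~\ref{thm:criterion} is tailored to one cost vector, and it may invite free-riding. We now construct a single mechanism without these defects. The following lemma identifies payments that resist free-riding, with a tolerance that leaves room for rounding.

\begin{lemma}\label{lem:certificate}
Let $z$ be admissible and let $0\le\eta\le\mu/n$. Suppose that every arc $(i,j)$ with $z_{ij}>0$ satisfies
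\begin{equation}\label{eq:certificate}
z_{ij}\le\xi_{ij}-\eta\qquad\text{and}\qquad b_i-\partial z_i\le\eta .
\end{equation}
Then, for every defection, the allocation $x=x(z)$ satisfies
\begin{equation}\label{eq:defection}
x(S)\le C(S,T,U)+\Big(1+\frac1n\Big)\Delta(T,U).
\end{equation}
\end{lemma}

The second condition in \eqref{eq:certificate} says that a subsidized firm bears its whole penalty, up to $\eta$. The first leaves each payer at least $\eta$ of the saving on the link, which offsets this tolerance.

\subsubsection*{Construction.}
Let $\alpha=\sqrt2-1$. The \emph{least-payment allocation} $\Psi$ is computed in three steps.
\begin{enumerate}
\item Find $K$, $b$ and $\mu$.
\item If $\mu=0$, set $h=0$, $\hat b=b$ and $\hat\xi=\xi$. If $\mu>0$, let $h$ be the largest number $2^k$, $k\in\mathbb Z$, with $h\le\alpha\mu/(2(n+m))$, and set
\begin{equation}\label{eq:round}
\hat b_i=h\lfloor b_i/h-\alpha\rfloor,\qquad
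\hat\xi_a=\big(h\lfloor\xi_a/h-\alpha\rfloor-2h\big)^+ .
\end{equation}
\item Return $\Psi=x(z^*)$, where $z^*$ is the unique solution of
\begin{equation}\label{eq:qp}
\min\Big\{\sum_{a\in A_K}z_a^2\ :\ 0\le z\le\hat\xi,\ \ \partial z\le\hat b\Big\}.
\end{equation}
\end{enumerate}
The irrational shift keeps rational data away from the rounding thresholds. The payments themselves are rational whenever the data are.

\begin{theorem}\label{thm:main}
The least-payment allocation exists for every network and every cost vector, and has the following properties.
\begin{enumerate}[label=\roman*.]
\item It satisfies \eqref{eq:defection} for every defection. In particular, it is robustly stable and belongs to the core.
\item It is computable in polynomial time from rational data.
\item It is anonymous, is a convex combination of marginal vectors, and has the null player property.
\item It is bilaterally implementable, with locally constant link payments, at every cost vector outside a countable union of hyperplanes. This includes every regular rational cost vector.
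\item At every regular $p$, rational or not, keeping $K$ and $z^*$ fixed gives a bilaterally implementable rule that is robustly stable at every cost vector $p'$ with
\[
\|p'-p\|_\infty\le\frac{\mu}{24(n+1)(n+m)} .
\]
\end{enumerate}
\end{theorem}

Part (i) also applies when outsiders form coalitions and subsidize one another. Full stability is then impossible in general, by Proposition 6.1 of GS. Inequality \eqref{eq:defection} bounds the gain from leaving by little more than the outsiders' shortfall. Part (v) says that an agreement, once signed, need not be renegotiated after a small change in costs.

\begin{example}\label{ex:path}
\normalfont
Consider the path $1\to2\to3\to4$ with $\theta=(2,1,1,1)$, $L=(1,\frac54,\frac54,\frac94)$ and $\xi\equiv3$. No firm secures itself when acting alone, so there is no agreeable allocation. We have $K=N$, $b=(-1,\frac14,\frac14,\frac54)$, $\mu=\frac14$ and $h=\frac1{256}$. The link payments are $(257,194,131)/256$, and $\Psi=(255,319,319,387)/256$. Firm 2 covers the deficit of firm 1, absorbs as much as it can, and recovers the rest from firm 3. Firm 3 does the same with firm 4.
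\end{example}

\subsubsection*{Completing the Agreeable Allocation.}
Under private information, firms may prefer to keep the agreeable allocation where it is available. Its construction starts from $D_0=\emptyset$ and sets
\[
D_k=D_{k-1}\cup\{i\notin D_{k-1}:F(D_{k-1}\cup\{i\})\le F(D_{k-1})\}.
\]
These sets increase to a limit $D\subseteq K$, and the agreeable allocation exists when $D=K$.\footnote{GS reduce to the case $K=N$ by charging $L_i$ to each $i\notin K$ and adding $\xi(N\sm K,i)$ to $\theta_i$ for each $i\in K$.} Give the firms in $D_k\sm D_{k-1}$ rank $k$, and those in $K\sm D$ rank $\infty$. On an arc $(i,j)\in A_K$ with an end in $D$, let $z_{ij}$ be $\xi_{ij}$, $\xi_{ij}/2$ or $0$, according as the rank of $i$ is greater than, equal to or less than that of $j$. On the arcs inside $K\sm D$, apply Steps 2 and 3 to the node set $K\sm D$, with surpluses $b_i+\xi(i,D)$ and the same $h$ as before. We call the resulting $x(z)$ the \emph{completed agreeable allocation}.

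\begin{theorem}\label{thm:completion}
The completed agreeable allocation exists for every network and cost vector, and equals the agreeable allocation whenever the latter exists. It belongs to the core, has properties (ii) and (iii) of Theorem~\ref{thm:main}, and is bilaterally implementable outside a countable union of hyperplanes.
\end{theorem}

No extension of the agreeable allocation is robustly stable. On a single arc $1\to2$ with $\xi_{12}>0$, $L_1>\theta_1$ and $L_2>\theta_2+\xi_{12}$, it charges firm 2 the amount $\theta_2+\xi_{12}/2$. By leaving, firm 2 would pay only $\theta_2$ under public information, since firm 1 secures itself anyway.

\section{Limits of Bilateral and Multilateral Implementability}

The agreeable allocation already has exceptional cost vectors. In the two-firm example above, the share of firm 1 jumps from $\theta_1$ to $\theta_1-\xi_{12}/2$ as $L_2$ reaches $\theta_2+\xi_{12}$. We show that every stable mechanism has exceptions at regular costs, and that they become denser as the margin shrinks.

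\begin{theorem}\label{thm:lower}
Fix an integer $\delta\ge1$ and $\epsilon\in(0,1]$. On the directed path with $2\delta+2$ firms there is a segment $\{p(\tau):0\le\tau\le1\}$ of positive cost vectors, each with margin $\mu=\epsilon$, for which the following hold.
\begin{enumerate}[label=\roman*.]
\item Let $\Phi$ be any efficient rule with $\Phi_i\le L_i$ for all $i$. Every interval of values of $\tau$ on which $\Phi$ is $(\delta+1)$-laterally implementable has length at most $(2\delta+1)\epsilon$. Hence implementability fails at no fewer than $\frac{1}{(2\delta+1)\epsilon}-1$ points of the segment.
\item If $\epsilon$ is rational, then $\Psi$ is bilaterally implementable at all but $O(\delta/\epsilon)$ points of the segment.
\end{enumerate}
\end{theorem}

For fixed $\delta$, the number of exceptions of $\Psi$ on these segments is therefore optimal up to a constant factor. The segment has $\|p(\tau)-p(\tau')\|_\infty=|\tau-\tau'|$. Taking $\delta=1$ thus also shows that the radius in Theorem~\ref{thm:main}(v) has the best possible order in $\mu$.

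The next result concerns two other features of Theorem~\ref{thm:main}: the exclusion of zero surpluses, and the coefficient of the shortfall.

\begin{proposition}\label{prop:ties}\
\begin{enumerate}[label=\roman*.]
\item There is a five-firm network with a positive rational cost vector at which the optimum is unique, but no robustly stable rule is bilaterally implementable.
\item No efficient mechanism satisfies \eqref{eq:defection} with a coefficient smaller than $1$ in place of $1+1/n$.
\end{enumerate}
\end{proposition}

\subsubsection*{Symmetry.}
Firms $i$ and $j$ are \emph{interchangeable} if $c(S\cup\{i\})=c(S\cup\{j\})$ for all $S\subseteq N\sm\{i,j\}$. \emph{Equal treatment} requires such firms to receive equal shares, even if their costs and positions differ. GS define symmetry in this way and assert it for the agreeable allocation. That assertion holds for anonymity, but not for equal treatment.

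\begin{proposition}\label{prop:symmetry}\
\begin{enumerate}[label=\roman*.]
\item The agreeable allocation can violate equal treatment.
\item There is a three-firm network with a regular rational cost vector at which no efficient rule with equal treatment is bilaterally implementable.
\item There is a mechanism that always lies in the core, satisfies equal treatment, has properties (ii) and (iii) of Theorem~\ref{thm:main}, and is bilaterally implementable outside a countable union of hyperplanes.
\end{enumerate}
\end{proposition}

Under private information, then, all six properties listed in Theorem 5.2 of GS can be obtained without an existence condition, with implementability holding almost everywhere.

\section{Concluding Remarks}

In the model of GS, the shape of the network is no obstacle to stable cost sharing between direct partners. At positive costs and under private information, the only local obstruction is a tie between optimal strategies. At regular costs, bilateral payments can also withstand free-riding on firms that act individually. What no stable mechanism can avoid on all networks is the occasional resetting of payments as costs change.

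\medskip
\noindent\textbf{Limitations.} Bilateral implementability concerns the form of the agreements. As with the agreeable allocation, computing their terms uses data from the whole network, and we do not study incentives to misreport these data. We have not optimized the dependence on $n$ and $m$ in Theorem~\ref{thm:main}(v). Finally, risk is transmitted with certainty in this model. The question of GS about stochastic propagation remains open.

\appendix
\section{Proofs and Technical Results}

Besides polynomial-time minimum cut computation, we use three published results.
\begin{itemize}
\item \citet{Gale}: given $d\in\mathbb R^K$ and capacities $w\ge0$ on $A_K$, there is a vector $z$ with $0\le z\le w$ and $\partial z\le d$ if and only if $d(R)+w(R,K\sm R)\ge0$ for every $R\subseteq K$.
\item \citet{KTK}: a convex quadratic program with rational data and linear constraints can be solved exactly in polynomial time.
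\item \citet{Weber}: every core allocation of a cooperative game is a convex combination of marginal vectors.
\end{itemize}
Expanding the definition of $F$ gives
\begin{equation}\label{eq:remove}
b(R)+\xi(R,K\sm R)=F(K\sm R)-F(K)\ge\kappa\qquad(\emptyset\ne R\subseteq K).
\end{equation}
We also need a bound for sets that may extend beyond $K$.

\begin{lemma}\label{lem:set}
Let $z\ge0$ and $x=x(z)$. For every $R\subseteq N$,
\[
x(R)\le\theta(R)+\xi\big(N\sm(K\cup R),R\big)+z(K\sm R,R\cap K)-\kappa\,\mathbf 1[R\not\subseteq K].
\]
\end{lemma}

\proofof{Lemma~\ref{lem:set}}
Put $R_1=R\cap K$, $R_0=R\sm K$ and $O=N\sm(K\cup R)$. Payments inside $R_1$ cancel, and payments received from $K\sm R$ only lower the total. Hence
\[
x(R_1)\le\theta(R_1)+\xi(O,R_1)+\xi(R_0,R_1)+z(K\sm R,R_1).
\]
By the definition of $\kappa$,
\[
\kappa\,\mathbf 1[R_0\ne\emptyset]\le F(K\cup R_0)-F(K)=\theta(R_0)-L(R_0)+\xi(O,R_0)-\xi(R_0,K).
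\]
Since $x(R_0)=L(R_0)$, this gives
\[
x(R_0)\le\theta(R_0)+\xi(O,R_0)-\xi(R_0,K)-\kappa\,\mathbf 1[R_0\ne\emptyset].
\]
Add the bounds on $x(R_1)$ and $x(R_0)$, and use $\xi(R_0,R_1)\le\xi(R_0,K)$.
\done

\proofof{Proposition~\ref{prop:core}}
Let $z$ be admissible and $x=x(z)$. Then $x(N)=e(N)=F(K)$ and $x\le L$. Lemma~\ref{lem:set} and $z\le\xi$ give $x(T)\le\theta(T)+\xi(N\sm T,T)$ for all $T$. Adding $x(S\sm T)\le L(S\sm T)$ and minimizing over $T\subseteq S$ yields $x(S)\le c(S)$.

Conversely, let $x$ be in the core. Then $x\le L$ and $x(T)\le\theta(T)+\xi(N\sm T,T)$ for all $T$. In particular $x(K)\le e(K)$. Efficiency now forces $x(K)=e(K)$ and $x_i=L_i$ for $i\notin K$. Put $d=x-e$ on $K$, so that $d(K)=0$ and $d\le b$. For $R\subseteq K$, the inequality for $T=K\sm R$ reads $d(K\sm R)\le\xi(R,K\sm R)$. Equivalently, $d(R)+\xi(R,K\sm R)\ge0$. Gale's theorem gives $z$ with $0\le z\le\xi$ and $\partial z\le d$. Both $\partial z$ and $d$ sum to zero, so they are equal. Thus $z$ is admissible and $x=x(z)$.
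\done

\proofof{Theorem~\ref{thm:criterion}}
(i) Here $\kappa>0$. Put $t=\kappa/(n+m)$. By \eqref{eq:remove}, Gale's condition holds for $d_i=b_i-t$ and $w_a=(\xi_a-t)^+$. So there is $z\ge0$ with $\partial z_i\le b_i-t$ for all $i\in K$, and with $z_a\le\xi_a-t$ whenever $z_a>0$. For all costs near $p$, the set $K$ is still the unique minimizer and this same $z$ is still admissible. The rule $x(z)$ has constant link payments, so it has the form \eqref{eq:bilateral}. It lies in the core by Proposition~\ref{prop:core}.

(ii) Take two minimizers $T,T'$, named so that some firm $i$ lies in $T\sm T'$. Let $f(t)$ be the change in $\min F$ when $\theta_i$ is replaced by $\theta_i+t$. Using $T$ and $T'$ gives $f(t)\le\min\{t,0\}$, while $f(0)=0$. So $f$ is not differentiable at $0$. An implementable efficient rule would express $\min F$ near $p$ as a sum of differentiable functions, a contradiction.
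\done

\proofof{Lemma~\ref{lem:certificate}}
Fix a defection and put $E=T\cup U$. Let $V$ consist of the firms in $U$ that either lie outside $K$ or receive a positive payment, and put $R=T\cup V$. The firms in $E\sm R$ lie in $K$ and receive nothing. Consequently,
\[
K\cup R=K\cup E,\qquad R\sm K=E\sm K,\qquad z(K\sm R,R\cap K)=z(K\sm E,R\cap K).
\]
Lemma~\ref{lem:set} therefore gives
\begin{equation}\label{eq:R}
x(R)\le\theta(R)+\xi(N\sm E,R)-(\xi-z)(K\sm E,R\cap K)-\kappa\,\mathbf 1[E\not\subseteq K].
\end{equation}

For $u\in V$ define
\[
s_u=L_u-x_u,\qquad \lambda_u=\theta_u+\xi(N\sm E,u)-L_u .
\]
We have $0\le s_u\le\eta$. Indeed $s_u=0$ if $u\notin K$, and otherwise $s_u=b_u-\partial z_u$ and \eqref{eq:certificate} applies. Also $\sum_{u\in V}\lambda_u^+\le\Delta(T,U)$ and $x_u=\theta_u+\xi(N\sm E,u)-\lambda_u-s_u$. Subtract $x(V)$ from \eqref{eq:R} and add $x(S\sm T)\le L(S\sm T)$. This yields
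\begin{equation}\label{eq:gain}
x(S)-C(S,T,U)\le\sum_{u\in V}(s_u+\lambda_u)-(\xi-z)(K\sm E,R\cap K)-\kappa\,\mathbf 1[E\not\subseteq K].
\end{equation}

If $E\not\subseteq K$, then $\sum_{u\in V}s_u\le n\eta\le\mu\le\kappa$. Since $z\le\xi$, the right side of \eqref{eq:gain} is at most $\Delta(T,U)$.

Now let $E\subseteq K$. Then $\lambda_u=\xi(K\sm E,u)-b_u$ for $u\in V$, and the right side of \eqref{eq:gain} is at most $\sum_{u\in V}q_u$, where
\[
q_u=s_u+\lambda_u-(\xi-z)(K\sm E,u).
\]
It suffices to show that $q_u\le(1+1/n)\lambda_u^+$. There are three cases.
\begin{itemize}
\item Suppose $z(K\sm E,u)>0$. Some arc from $K\sm E$ to $u$ carries a positive payment, so \eqref{eq:certificate} gives $(\xi-z)(K\sm E,u)\ge\eta\ge s_u$. Hence $q_u\le\lambda_u$.
\item Suppose $z(K\sm E,u)=0$ and $b_u\ge0$. Then $q_u=s_u-b_u\le0$, because $s_u\le\eta\le\mu\le b_u$.
\item Suppose $z(K\sm E,u)=0$ and $b_u<0$. Then $\lambda_u\ge|b_u|$ and $s_u\le\mu/n\le|b_u|/n$. Hence $q_u=s_u+|b_u|\le(1+1/n)\lambda_u$.
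\end{itemize}
This proves \eqref{eq:defection}.
\done

\proofof{Theorem~\ref{thm:main}}

\smallskip\noindent\emph{Existence.}
If $\mu=0$, program \eqref{eq:qp} is feasible by \eqref{eq:remove} and Gale's theorem. If $\mu>0$, then \eqref{eq:round} and $0<\alpha<\frac12$ give
\begin{equation}\label{eq:errors}
\alpha h\le b_i-\hat b_i<(1+\alpha)h,\qquad
\xi_a-4h<\hat\xi_a\le\xi_a,\qquad
\hat\xi_a>0\ \Rightarrow\ \hat\xi_a\le\xi_a-(2+\alpha)h .
\end{equation}
For nonempty $R\subseteq K$, it follows from \eqref{eq:remove} that
\begin{equation}\label{eq:feasible}
\hat b(R)+\hat\xi(R,K\sm R)\ge\kappa-2nh-4mh\ge(1-2\alpha)\mu>0 .
\end{equation}
So the program is again feasible. Its feasible set is compact and convex, and its objective is strictly convex. Thus $z^*$ exists and is unique. It is admissible because $\hat b\le b$ and $\hat\xi\le\xi$.

\smallskip\noindent\emph{i. Stability.}
We claim that
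\begin{equation}\label{eq:tight}
z^*_{ij}>0\quad\Longrightarrow\quad\partial z^*_i=\hat b_i .
\end{equation}
Otherwise, lower $z^*_{ij}$ slightly. This raises $\partial z_i$, whose constraint has slack, and lowers $\partial z_j$. The new vector is feasible and has a smaller objective, a contradiction.

Take $\eta=2h$, so that $n\eta\le\alpha\mu\le\mu$. If $\mu>0$, conditions \eqref{eq:certificate} follow from \eqref{eq:errors} and \eqref{eq:tight}. If $\mu=0$, they follow from \eqref{eq:tight} and $z^*\le\xi$. Lemma~\ref{lem:certificate} now gives \eqref{eq:defection}, and $x(z^*)$ is efficient.

\smallskip\noindent\emph{ii. Computation.}
Use the auxiliary network of GS: add a source with arcs of capacity $\theta_i$ to the firms, and a sink with arcs of capacity $L_i$ from the firms. Then $F(T)$ is the capacity of the cut whose sink side contains exactly the firms in $T$. Hence $2n$ minimum cut computations give the values
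\[
F_i^{\rm in}=\min_{T\ni i}F(T),\qquad F_i^{\rm out}=\min_{T\not\ni i}F(T)\qquad(i\in N).
\]
The set $K$ consists of the firms with $F_i^{\rm in}\le F_i^{\rm out}$. Every $T\ne K$ differs from $K$ at some firm, so $\kappa=\min_i|F_i^{\rm in}-F_i^{\rm out}|$.

The numbers $\mu$, $h$, $\hat b_i$ and $\hat\xi_a$ are rationals of polynomial encoding length. Comparisons with $\sqrt2$ can be made exactly by squaring, so Step 2 takes polynomial time by binary search. Step 3 is a convex quadratic program with rational data.

\smallskip\noindent\emph{iii. Fairness.}
None of $K$, $h$, $\hat b$, $\hat\xi$ and $z^*$ involves a choice, and each definition commutes with relabelling. So $\Psi$ is anonymous. It lies in the core, so it is a convex combination of marginal vectors by Weber's theorem. Every marginal vector charges a null player zero.

\smallskip\noindent\emph{iv. Bilateral implementability.}
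Let $\Omega$ be the finite family of linear forms in $p$ consisting of
\[
F(T)-F(T')\ \ (T\ne T'),\qquad L_i-\theta_i-\xi(N\sm T,i)\ \ (i\in T\subseteq N),\qquad \xi_a\ \ (a\in A).
\]
Each is nonzero and has integer coefficients. Let $H_0$ be the union of their kernels. It contains all irregular vectors. Let $H_1$ be the set of cost vectors at which some form in $\Omega$ takes a value in $\mathbb Q(\sqrt2)\sm\mathbb Q$. This is contained in a countable union of hyperplanes and has no rational point.

Let $p\notin H_1$ be regular. Near $p$, the set $K$ is constant and $\mu$ is continuous. Up to sign, $\mu(p)$ is the value of a form in $\Omega$. It therefore differs from every threshold $2^{k+1}(n+m)/\alpha$, and so $h$ is constant near $p$. For the same reason, none of the numbers $b_i/h-\alpha$ and $\xi_a/h-\alpha$ is an integer. So $\hat b$ and $\hat\xi$ are constant near $p$, and hence so is $z^*$. This gives \eqref{eq:bilateral} outside $H_0\cup H_1$ and at every regular rational vector.

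\smallskip\noindent\emph{v. Persistence.}
Let $r=\mu/(24(n+1)(n+m))$ and $\|p'-p\|_\infty\le r$. Primes denote quantities at $p'$. By the choice of $h$ we have $h>\alpha\mu/(4(n+m))$. Since $\alpha^2>1/6$, this gives $(n+1)r<\alpha h$.

Each form $F(T)-F(K)$ has coefficients in $\{0,\pm1\}$, so it changes by at most $(2n+m)r\le\mu/2$. Thus $K$ remains the unique minimizer. Each $b_i$ involves at most $n+1$ coordinates, so $|b_i'-b_i|\le(n+1)r<\alpha h<\mu/2$. It follows that $\mu'\ge\mu/2\ge2nh$.

By \eqref{eq:errors}, $\partial z_i^*\le b_i-\alpha h\le b_i'$ for all $i\in K$. If $z^*_{ij}>0$, then \eqref{eq:errors} and \eqref{eq:tight} also give
\[
z^*_{ij}\le\xi_{ij}-(2+\alpha)h\le\xi'_{ij}-2h,\qquad
b_i'-\partial z^*_i<(1+2\alpha)h<2h .
\]
So $z^*$ is admissible at $p'$, and Lemma~\ref{lem:certificate} applies there with $\eta=2h$. The link payments are constant, so the rule has the form \eqref{eq:bilateral}.
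\done

\proofof{Theorem~\ref{thm:completion}}
We first check by induction that $D_k\subseteq K$. Suppose that $D_{k-1}\subseteq K$ and that some $i\notin K$ enters at step $k$. Submodularity gives
\[
F(K\cup\{i\})-F(K)\le F(D_{k-1}\cup\{i\})-F(D_{k-1})\le0,
\]
which contradicts the maximality of $K$.

Put $J=K\sm D$ and $\tilde b_i=b_i+\xi(i,D)$ for $i\in J$. For nonempty $R\subseteq J$,
\[
\tilde b(R)+\xi(R,J\sm R)=b(R)+\xi(R,K\sm R)\ge\kappa .
\]
As in \eqref{eq:feasible}, the program on $J$ is therefore feasible, and it has a unique solution.

Clearly $0\le z\le\xi$. A firm $i\in J$ receives $\xi(i,D)$ from $D$, pays nothing to $D$, and pays a net amount of at most $\tilde b_i$ within $J$. So $\partial z_i\le b_i$. A firm $i$ of finite rank $k$ pays nothing to $D_{k-1}$ and receives $\xi(i,D_{k-1})$ from it. Thus
\[
x_i(z)\le\theta_i+\xi(N\sm D_{k-1},i)-\xi(i,D_{k-1})\le L_i,
\]
where the last inequality is the condition for $i$ to enter $D_k$. Hence $z$ is admissible and $x(z)$ lies in the core.

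Writing $B_k=D_k\sm D_{k-1}$, the exact share of $i\in B_k$ is
\[
\theta_i+\xi(N\sm D_k,i)-\xi(i,D_{k-1})+\tfrac12\xi(B_k,i)-\tfrac12\xi(i,B_k).
\]
When $D=K$, this is the formula for the agreeable allocation in Theorem 5.2 of GS.

The ranks are computable in polynomial time and commute with relabelling. So properties (ii) and (iii) follow as before. Finally, add to $\Omega$ the forms $L_i-\theta_i-\xi(N\sm T,i)+\xi(i,T')$ for all $i\in N$ and $T,T'\subseteq N$. Outside the enlarged set $H_0\cup H_1$, the set $K$, the ranks, $h$ and the rounded data are locally constant. Each link payment is then locally a constant or a constant multiple of $\xi_a$, which gives \eqref{eq:bilateral}.
\done

\proofof{Theorem~\ref{thm:lower}}
Take the path $1\to2\to\dots\to n$ with $n=2\delta+2$ and $\xi\equiv3$. Define $p(\tau)$ by
\[
(\theta_1,L_1)=(2+\tau,\,1),\qquad(\theta_i,L_i)=(1,\,1+\epsilon)\ \ (1<i<n),\qquad(\theta_n,L_n)=(1,\,2+\tau+\epsilon).
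\]
For nonempty $R\subseteq N$, we have $F(N\sm R)-F(N)=L(R)-\theta(R)+\xi(R,N\sm R)$. If $1\notin R$, this is at least $\epsilon$. If $1\in R\ne N$, some arc leaves $R$, so it is at least $3-2=1$. If $R=N$, it equals $(n-1)\epsilon$. Hence $K=N$ and $\kappa\ge\epsilon$. The smallest $|b_i|$ is $\epsilon$, so $\mu=\epsilon$.

(i) Near the segment we still have $K=N$, so efficiency gives
\[
Q:=\sum_{i\le\delta+1}(\theta_i-\Phi_i)=\sum_{i>\delta+1}(\Phi_i-\theta_i).
\]
Applying $\Phi_i\le L_i$ to each expression yields
\begin{equation}\label{eq:window}
1+\tau-\delta\epsilon\le Q(p(\tau))\le1+\tau+(\delta+1)\epsilon .
\end{equation}
Suppose that $\Phi$ is $(\delta+1)$-laterally implementable at $p(\tau)$. The firms $i\le\delta+1$ are more than $\delta$ links from firm $n$, so the first expression for $Q$ is locally independent of $L_n$. The other firms are more than $\delta$ links from firm 1, so the second is locally independent of $\theta_1$. These are the only two costs that vary along the segment. Thus $Q(p(\cdot))$ is constant near $\tau$.

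It follows that $Q(p(\cdot))$ is constant on every interval of implementability. By \eqref{eq:window}, such an interval has length at most $(2\delta+1)\epsilon$. If implementability fails at only $q$ points, these divide $(0,1)$ into at most $q+1$ such intervals. Hence $(q+1)(2\delta+1)\epsilon\ge1$.

(ii) For rational $\epsilon$, the mesh $h$ is constant near the segment, and $1/h=O(\delta/\epsilon)$. The rational values $\xi_a$ and $b_2,\dots,b_{n-1}$ avoid the rounding thresholds. So $z^*$ is locally constant unless $b_1/h-\alpha$ or $b_n/h-\alpha$ is an integer. This happens for at most $2(1/h+1)$ values of $\tau$.
\done

\proofof{Proposition~\ref{prop:ties}}
(i) Take the path $1\to\dots\to5$, and let $p$ be given by $\theta=(2,1,1,1,1)$, $L=(1,1,1,1,3)$ and $\xi\equiv3$. Consider $F(N\sm R)-F(N)$ for nonempty $R$. It equals $1$ if $R=N$. It is at least $2$ otherwise, since then either an arc leaves $R$, or $5\in R$ and $1\notin R$. So $N$ is the unique optimum, and $F(N)=6$.

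Let $\Phi$ be robustly stable near $p$ and bilaterally implementable at $p$. The defection $S=T=\{1,5\}$, $U=\{2,3,4\}$ has zero shortfall at $p$, so $\Phi_1+\Phi_5\le3$ there. Efficiency and $\Phi_u\le L_u$ then force $\Phi_u=L_u$ at $p$ for $u=2,3,4$. Each differentiable function $L_u-\Phi_u$ thus has a local minimum at $p$, so $\partial\Phi_u/\partial\theta_3=0$ at $p$. The shares of firms 1 and 5 do not depend on $\theta_3$ near $p$, since neither is a partner of firm 3. Hence $\partial\Phi(N)/\partial\theta_3=0$ at $p$. This contradicts $\Phi(N)=\theta(N)$ near $p$.

(ii) Take one arc $1\to2$ with $\theta=(2,1)$, $L=(1,4)$ and $\xi_{12}=3$. Then $\min F=3$. The defection $S=\{1\}$, $T=U=\emptyset$ forces $x_1\le1$, so $x_2\ge2$. The defection $S=T=\{2\}$, $U=\{1\}$ has $C=1$ and $\Delta=1$. The coefficient must therefore be at least $1$.
\done

\proofof{Proposition~\ref{prop:symmetry}}
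(i) Take two firms with $\theta=(4,4)$, $L=(20,10)$, $\xi_{21}=6$ and $\xi_{12}=7$. Then $c(\{1\})=c(\{2\})=10$ and $c(N)=8$, so the firms are interchangeable. But $D_1=\{1\}$ and $D_2=N$, and the agreeable allocation is $(10,-2)$.

(ii) Take the path on $\{1,2,3\}$ with arcs in both directions, and set $\theta\equiv1$, $L\equiv2$ and $\xi\equiv10$. Then $K=N$ and $\mu=1$. Vary $\theta_1$ slightly. We still have $c(S)=2|S|$ for $S\ne N$, and $c(N)=\theta_1+2$. All firms remain interchangeable, so equal treatment forces $\Phi_3=(\theta_1+2)/3$. This violates \eqref{eq:bilateral}, since firms 1 and 3 are not partners.

(iii) Let $Z$ be the set of cost vectors at which $c(\{i\})=c(\{j\})$ for some $i\ne j$. Since $c(\{i\})=\min\{L_i,\theta_i+\xi(N,i)\}$, the set $Z$ is closed and lies in finitely many hyperplanes. No two firms are interchangeable outside $Z$, and there we use $\Psi$. On $Z$ we use the point of the core with the smallest Euclidean norm, a standard egalitarian choice \citep{DR,Fujishige}.

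That point is unique, so it is invariant under every permutation of the firms that preserves $c$. This gives equal treatment, and the mechanism is also anonymous. By Proposition~\ref{prop:core}, the point is found by a convex quadratic program in $z$. The marginal vector and null player properties follow from membership in the core. Since $Z$ is closed, the mechanism agrees with $\Psi$ near every cost vector outside $Z$. It is therefore bilaterally implementable outside $Z\cup H_0\cup H_1$.
\done

\end{document}
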